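# On the Convergence of Truncated Backpropagation Through Time: Missing Fixed Points and Diverging Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated backpropagation through time (TBPTT) is the standard method for training recurrent networks on long sequences. Its bias is small when the network is stable and the window is long, but convergence of the weights has been proved only for growing windows. We show that a fixed window does not suffice, however long it is. For linear networks and almost every task, once the window exceeds the width, TBPTT has no fixed point except networks that output zero. This threshold is exact for scalar outputs. For gated diagonal state space models started near a nondegenerate minimizer, an explicit nonzero coefficient forces the weights to diverge like the square root of training time, while the predictor remains nearly optimal. Both effects arise because the detached hidden state breaks the invariance of the loss under changes of state coordinates. For linear networks, one projection restores local convergence with a fixed window.

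## I. Introduction

Recurrent networks, including state space models [1], process arbitrarily long sequences with a state of fixed size. They are commonly trained by truncated backpropagation through time (TBPTT) [2], which carries the state from one window to the next but stops the gradient at the boundary. The method has recently gained attention as a way to improve length generalization [3].

The resulting update is not the gradient of the loss. Tallec and Ollivier [4] gave an example where it diverges because the window is shorter than the relevant dependencies. Positive results therefore assume that the network forgets. Miller and Hardt [5] compared truncated and untruncated stable models over a finite number of updates. Aicher et al. [6] bounded gradient norms when the window is adapted to keep the relative bias below one. Massé and Ollivier [7] proved local convergence of the weights for a growing window and a positive definite Hessian. Most recently, Schiller and Müller [8] showed that the gradient error decays exponentially with the distance from both ends of the window.

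These results leave a basic question unanswered: *for a stable network and a sufficiently long fixed window, does TBPTT converge, if only locally and to a biased limit?* At an isolated nondegenerate minimizer, a small bias merely moves the limit. Related approximate gradient schemes for filters in canonical form also have stationary points under misspecification [9]. However, minimizers of linear, ReLU, and state space networks are not isolated, because the state can be rescaled without changing the output.

This paper answers the question in the negative. Our contributions are as follows.

1. For linear networks of any width and almost every task, a window longer than the width leaves no fixed point with nonzero output. Hence the stochastic algorithm cannot converge to a useful stable network from any initialization.
2. We derive an exact law for the drift of the weight norms, valid also for ReLU and gated networks. For gated diagonal models, we prove divergence from an open set of initializations for every sufficiently long window.
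3. We give a projected update for linear networks that converges locally. For nearly realizable tasks, it only needs a window as long as the observability index, regardless of the length of the memory.

Unlike the example of [4], our counterexamples fix the task first and persist as the window grows.

We use the observation of Duan et al. [10], made for output-feedback control, that transforming a controller with a fixed initial state is equivalent to transforming that state inversely. Conservation laws for exact gradients are studied in [11], [12], and drift along group orbits is a familiar feature of equivariant dynamics [13].

Sections II and III formulate the problem. Section IV studies changes of coordinates, Section V fixed points, and Section VI divergence and its remedy. Proofs are in the Appendix.

**Notation:** Norms and inner products are Euclidean or Frobenius. $\mathcal H$ is the Hilbert space of square-summable sequences $(h_j)_{j\ge0}$ of $p\times d$ matrices. We write $j_k=\min(j,k)$. The letter $c$ without a subscript denotes a positive constant that may change between lines.

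## II. Problem Statement

### A. Recurrent Networks

Let $(u_t,y_t)_{t\in\mathbb Z}$ be stationary. Consider a network with state $\xi_t\in\mathbb R^q$,

$$\xi_t=\sigma(G_tA\xi_{t-1}+Bv_t),\qquad \ell_t=\ell(\phi,C\xi_t,u_t,y_t). \tag{1}$$

Here $G_t=G(\phi,u_t)$ is a bounded gate, $v_t=v(\phi,u_t)$, and $G,v,\ell$ are smooth. The activation $\sigma$ is the identity or ReLU. The weights are $\theta=(\phi,A,B,C)$, and the loss is $L(\theta)=\mathbb E\ell_t$ in the stationary regime.

Let $e_t$ be the gradient of $\ell$ in its second argument, and let $D_t$ be the diagonal matrix of activation derivatives. Put

$$\Phi_{t,j}=(D_tG_tA)\cdots(D_{t-j+1}G_{t-j+1}A)D_{t-j}.$$

We call $\theta$ *stable* if $\xi_t,v_t,e_t$ are square integrable and $\|\Phi_{t,j}\|\le c\rho^j$ for some $\rho<1$. In that case $\xi_t=\sum_j\Phi_{t,j}Bv_{t-j}$.

Our main special case is the *linear network*

$$\xi_t=A\xi_{t-1}+Bu_t,\qquad \ell_t=\tfrac12\|C\xi_t-y_t\|^2. \tag{2}$$

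For (2), the inputs $u_t\in\mathbb R^d$ are i.i.d. with mean zero and identity covariance. The target $y_t\in\mathbb R^p$ equals $\sum_jh_j^\star u_{t-j}$ plus independent centered i.i.d. noise of finite variance. Stability means that $A$ has spectral radius below one. With $h_j(\theta)=CA^jB$,

$$L(\theta)=\tfrac12\|h(\theta)-h^\star\|^2+\text{const}.$$

The phrase *almost every task* refers to any law satisfying the following assumption.

**Assumption 1.** The scalar entries of $h^\star$ are independent, each has a density, and $h^\star\in\mathcal H$ almost surely.

This includes arbitrarily small and rapidly decaying perturbations of any given task.

### B. The TBPTT Algorithm

TBPTT divides time into windows of length $k$. On window $s$, it runs (1) with weights $\theta_s$, starting from the last state of the previous window. It computes the gradient $\hat g_s$ of the average loss in the window, treating that initial state as a constant, and sets

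$$\theta_{s+1}=\theta_s-\gamma_s\hat g_s. \tag{3}$$

Let $g(\theta)$ be the expected update when the initial state is the stationary state of $\theta$. A *fixed point* is a stable $\theta$ with $g(\theta)=0$. The *TBPTT flow*, in training time $\tau$, is $\dot\theta=-g(\theta)$.

## III. Formulation of the Fixed-Point Problem

The error at position $t\in\{1,\dots,k\}$ reaches the weights used $j$ steps earlier exactly when $j<t$. Lag $j$ therefore receives the weight

$$\beta_j=1-j_k/k.$$

The chain rule now gives the following expression.

**Lemma 1.** *For a stable linear network, $g(\theta)=J_\theta^*(h(\theta)-h^\star)$, where, for $\delta=(\delta A,\delta B,\delta C)$,*

$$(J_\theta\delta)_i=\delta C\,A^iB+\beta_iCA^i\delta B+\sum_{j<i}\beta_jCA^j\,\delta A\,A^{i-1-j}B. \tag{4}$$

Replacing every $\beta_j$ by one gives the true derivative $Dh(\theta)$.

**Problem 1 (Fixed points of TBPTT).** Let $\mathcal R(\theta)=\operatorname{range}J_\theta$. Determine whether there is a stable $\theta$ with $h(\theta)\ne0$ and

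$$h(\theta)-h^\star\perp\mathcal R(\theta). \tag{5}$$

Any exact fit satisfies (5). The issue is whether a solution survives misspecification.

## IV. TBPTT under Similarity Transformations

### A. Additional stationarity conditions

For an invertible $T$, let $T\cdot\theta=(TAT^{-1},TB,CT^{-1})$.

**Proposition 1.** *Let $\theta$ be a stable linear network.*

*(a) $\mathcal R(T\cdot\theta)=\mathcal R(\theta)$. If $\theta_0$ is a minimal realization of $h(\theta)$, then $\mathcal R(\theta_0)\subseteq\mathcal R(\theta)$. Both statements also hold for the range of $Dh$.*

*(b) The components of $g$ satisfy*

$$g_AA^{\mathsf T}-A^{\mathsf T}g_A+g_BB^{\mathsf T}-C^{\mathsf T}g_C=-\frac1k\sum_{t=1}^k(CA^t)^{\mathsf T}\,\mathbb E[e_t\xi_0^{\mathsf T}]. \tag{6}$$

By (a), the $q^2$ coordinates along a similarity orbit are of no help in solving (5). For the exact gradient this is harmless, since the left side of (6) vanishes identically and $q^2$ equations are redundant. For TBPTT, the right side imposes additional conditions.

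### B. Drift of the weight norms

For the general network (1), define the contribution of lag $j$ by

$$r_j=\mathbb E[e_t^{\mathsf T}C\Phi_{t,j}Bv_{t-j}].$$

For linear networks, $r_j=\langle h_j,h_j-h_j^\star\rangle$.

**Proposition 2.** *At every stable point of the TBPTT flow for (1),*

$$\frac{d}{d\tau}\Big(\|B\|^2-\|C\|^2+\frac1k\|A\|^2\Big)=\frac{\chi_k}{k^2},\qquad \chi_k:=\sum_jj_k(j_k-1)r_j. \tag{7}$$

*If $A,B,C,G_t$ are constrained to be diagonal, (7) holds for each unit $i$ separately, with $r_j$ replaced by the contribution $r_{ij}$ of that unit.*

At a stationary point of $L$, scaling $C$ and $A$ gives $\sum_jr_j=\sum_jjr_j=0$. The drift involves the next moment, $\sum_jj(j-1)r_j$, which has no reason to vanish.

**Example 1.** Take (2) with $q=p=d=1$ and $k=2$, so that $h_j=wa^j$. For $wa\ne0$, condition (5) reads

$$r_0+r_1+R=0,\qquad r_0+\tfrac12r_1=0,\qquad r_1+\tfrac32R=0,$$

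where $R=\sum_{j\ge2}r_j$. Thus $r_0=r_1=R=0$. The first two equalities give $w=h_0^\star$ and $wa=h_1^\star$, and the third is then a constraint on the task. It fails for $h^\star=(1,\frac12,0,\dots)$. The remaining case $a=0\ne w$ requires $h_1^\star=0$, so this task has no fixed point with nonzero output. $\square$

## V. Structure of Fixed Points

The *order* $n$ of $h(\theta)$ is the dimension of a minimal realization. We call $h(\theta)$ *$k$-observable* if, in such a realization, the stacked matrix $[C;CA;\dots;CA^{k-1}]$ has rank $n$. This is automatic when $n\le k$, and possible only when $n\le pk$.

**Theorem 1.** *For almost every task, the following holds for linear networks of all widths $q$ and all windows $k\ge2$. No fixed point has a $k$-observable impulse response of order $n$ with $1\le n<pk$. In particular, if $k>q$, every fixed point satisfies $h(\theta)=0$.*

The conclusion transfers to the stochastic algorithm, including the effect of states computed with earlier weights.

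**Corollary 1.** *Let $k>q$, and let $\gamma_s>0$ be nonincreasing with $\sum_s\gamma_s=\infty$. For almost every task, almost surely over the data, the iterates (3) for the linear network do not converge to a stable network with nonzero impulse response, from any initialization.*

**Remark 1.** The proof of Theorem 1 uses only that $\beta_j>0$ for $j<k$ and $\beta_j=0$ otherwise. It therefore also covers sliding and overlapping windows. Its exceptions $k=1$ and $n=pk$ are necessary; see Remark 2. $\square$

## VI. Divergence of the Weights and a Remedy

### A. Divergence near a minimizer

For dense linear networks, the predictor can stay near a stationary point of the loss only if the weights diverge.

**Theorem 2.** *For almost every task, the impulse response $h^\circ\neq0$ of every stable stationary point of $L$ for (2) satisfies*

$$\chi^\circ:=\sum_jj(j-1)\langle h_j^\circ,h_j^\circ-h_j^\star\rangle\ne0.$$

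*Moreover, there are $\epsilon>0$ and $k_0$ with the following property. If $k\ge k_0$ and a stable trajectory of the TBPTT flow satisfies $\sum_j(1+j)^4\|h_j(\theta(\tau))-h_j^\circ\|^2\le\epsilon^2$ for all large $\tau$, then*

$$\liminf_{\tau\to\infty}\frac{\|\theta(\tau)\|^2}{\tau}\ge\frac{|\chi^\circ|}{2k^2}.$$

For diagonal models we need no hypothesis on the trajectory, and we can allow nonlinear gates and readouts. Consider (1) with bounded data, $\sigma$ the identity, and diagonal $G_t,A,B,C$. Write $a_i,b_i,c_i$ for the entries of $A,B,C$. The predictor and the loss depend only on

$$x=(\phi,a,w),\qquad w_i=b_ic_i.$$

**Theorem 3.** *Suppose $\theta^\circ$ corresponds to a point $x^\circ$ with $\nabla_xL(x^\circ)=0$, $\nabla_x^2L(x^\circ)\succ0$, and $|a_i^\circ G_{t,ii}|\le\rho<1$. Put $\chi_i^\circ=\sum_jj(j-1)r_{ij}(x^\circ)$. There are a neighborhood of $\theta^\circ$ and constants $k_0,c$ such that, for every $k\ge k_0$, each TBPTT flow started in that neighborhood has these properties.*

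*(a) It exists and is stable for all time, and $\limsup_\tau\|x(\tau)-x^\circ\|\le c/k$.*

*(b) For every unit $i$,*

$$b_i^2+c_i^2\ge\frac{|\chi_i^\circ|}{2k^2}\,\tau-c.$$

*If some $\chi_i^\circ\ne0$, the weights diverge and the largest eigenvalue of $\nabla_\theta^2L$ grows at least linearly.*

*(c) If every $\chi_i^\circ\ne0$, then $x(\tau)$ converges and $(b_i^2+c_i^2)/\tau$ tends to a limit equal to $k^{-2}(|\chi_i^\circ|+O(1/k))$.*

**Example 2.** Take a scalar linear network with random-sign inputs and

$$h^\star=(2^{-j})_{j\ge0}-\varepsilon(1,-4,4,0,\dots).$$

At $(a,w)=(\frac12,1)$ we have $r=\varepsilon(1,-2,1,0,\dots)$. Hence $\sum r_j=\sum jr_j=0$, so this point is stationary, and $\chi^\circ=2\varepsilon$. The Hessian is a positive definite Gram matrix plus $O(\varepsilon)$. Theorem 3 thus applies for every small $\varepsilon\ne0$. The network halves its state at each step and nearly fits the target, yet its weights diverge for every sufficiently long window. Independent channels give examples of any width. $\square$

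### B. A convergent projected update

Return to (2) and put $W=[A\ \ B]$. Every stable controllable network is similar to one with $WW^{\mathsf T}=I$. On this manifold consider

$$\dot W=-[g_A\ \ g_B]\,(I-W^{\mathsf T}W),\qquad \dot C=-g_C. \tag{8}$$

This flow preserves $WW^{\mathsf T}=I$ and needs no additional backpropagation.

**Theorem 4.** *Let $\theta^\circ$ be stable and minimal with $W^\circ W^{\circ\mathsf T}=I$. Assume one of the following.*

*(a) $h(\theta^\circ)$ is $k$-observable, and $\epsilon:=\|h^\star-h(\theta^\circ)\|$ is sufficiently small.*

*(b) $\theta^\circ$ is a local minimizer of $L$, the kernel of its Hessian is the tangent space of its similarity orbit, and $\epsilon:=1/k$ is sufficiently small.*

*Then (8), started on the manifold near $\theta^\circ$, converges exponentially to a point $\theta_\infty$ with $\|h(\theta_\infty)-h(\theta^\circ)\|=O(\epsilon)$.*

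**Remark 2 (Sharpness of Theorem 1).** If $k=1$ or $q=pk$, the limit in case (a) is also a fixed point of unmodified TBPTT, as shown in Appendix G. Adding disconnected units does not change $\mathcal R$. Hence, for scalar outputs, fixed points with nonzero output exist for a nonempty open set of tasks when $k\le q$, and for almost no task when $k>q$. $\square$

## VII. Conclusion

Stability and a long fixed window do not make the weights of TBPTT converge. For linear networks, long windows generically remove every useful fixed point. For gated diagonal models, the weights can diverge while the predictor converges, and for linear networks a projection restores local convergence. Theorems 2–4 concern the expected flow without regularization. How the growing curvature interacts with finite step sizes and weight decay is left for future work.

## Appendix

### A. Two lemmas

For a linear network of width $n$, let $\mathsf O=[\beta_0C;\beta_1CA;\dots;\beta_{k-1}CA^{k-1}]$. Let $S$ be the block shift on $\mathbb R^{pk}$, given by $S(f_0,\dots,f_{k-1})=(f_1,\dots,f_{k-1},0)$. Put $m=n(p+d)$.

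**Lemma 2.** *If $\theta$ is stable and controllable and $\mathsf O$ is injective, then $\dim\mathcal R(\theta)\ge m$. Equality holds if and only if the range of $\mathsf O$ is $S$-invariant.*

*Proof.* By Proposition 1(a), we may assume that $\xi_t$ has identity covariance, so $WW^{\mathsf T}=I$. Complete $W$ to an orthogonal matrix by $d$ rows $[M\ \ N]$, and set $\eta_t=M\xi_{t-1}+Nu_t$. Since $A$ is stable and $A^{\mathsf T}A+M^{\mathsf T}M=I$, we have $M\ne0$.

By induction, $(\xi_t,\eta_t,\dots,\eta_{t-j})$ is an orthogonal transform of $(u_t,\dots,u_{t-j},\xi_{t-j-1})$. Its entries are therefore orthonormal. Also,

$$\xi_{t-1}=A^{\mathsf T}\xi_t+M^{\mathsf T}\eta_t. \tag{9}$$

Identify $f\in\mathcal H$ isometrically with $\sum_jf_ju_{t-j}$. Write uniquely $[\delta A\ \ \delta B]=XW+Y[M\ \ N]$. Then (4) becomes

$$J_\theta\delta=\delta C\,\xi_t+\sum_j\beta_jCA^j(X\xi_{t-j}+Y\eta_{t-j}). \tag{10}$$

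Expand $\xi_{t-j}$ using (9). The coefficient of $\xi_t$ is arbitrary through $\delta C$, which contributes $pn$ dimensions. The stacked coefficients of $\eta_t,\dots,\eta_{t-k+1}$ are

$$\mathsf OY+\sum_{l\ge0}S^{l+1}\mathsf OX(MA^l)^{\mathsf T}. \tag{11}$$

The first term contributes $nd$ dimensions. Thus $\dim\mathcal R\ge m$, with equality exactly when the columns of the sum lie in the range of $\mathsf O$ for every $X$. This holds if that range is $S$-invariant.

Conversely, assume equality. Choose vectors $f,w$ with $f^{\mathsf T}Mw=1$ and take $X=vw^{\mathsf T}$ with $v$ arbitrary. The sum in (11), applied to $f$, equals $\psi(S)\mathsf Ov$, where

$$\psi(z)=\sum_l(f^{\mathsf T}MA^lw)z^{l+1}=z+O(z^2).$$

So the range of $\mathsf O$ is invariant under $\psi(S)$. The series $\psi$ has a compositional inverse and $S^k=0$. Hence $S$ is a polynomial in $\psi(S)$, and the range is $S$-invariant. $\blacksquare$

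For later use, (10) and its counterpart with $\beta_j\equiv1$ give

$$\langle J_\theta\delta,Dh(\theta)\delta\rangle=\|\delta C\|^2+\sum_j\beta_j\|CA^jY\|^2\qquad\text{when }X=0. \tag{12}$$

The next lemma adapts the standard fact that an overdetermined random system has no solution; compare Bulinskaya's lemma [14].

**Lemma 3.** *Let $\mathcal U$ be an open set of stable minimal networks of width $n\ge1$, and let $Z$ be a proper algebraic subset of the weight space. Let $\mathcal E(\theta)\subset\mathcal H$ be spanned by finitely many smooth functions of $\theta$. Suppose $\mathcal U$, $Z$, and $\mathcal E$ are similarity invariant, with $\dim\mathcal E\ge m$ on $\mathcal U$ and $\dim\mathcal E\ge m+1$ on $\mathcal U\setminus Z$. Then, for almost every task, no $\theta\in\mathcal U$ satisfies $h(\theta)-h^\star\perp\mathcal E(\theta)$.*

*Proof.* The orbit tangent map $K\mapsto(KA-AK,KB,-CK)$ is injective, because an element of its kernel satisfies $KA^jB=0$ for all $j$. Take a small ball around $\theta$ in an affine complement of its image. This slice has dimension $m$. By the inverse function theorem, its orbits cover a neighborhood of $\theta$. Countably many slices therefore meet every orbit in $\mathcal U$.

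No slice is contained in $Z$, since $Z$ would then have an interior point. The intersection of a slice with $Z$ is thus a finite union of smooth manifolds of dimension below $m$. It remains to treat countably many manifolds $\mathcal M$, on each of which $\dim\mathcal E>l:=\dim\mathcal M$.

At a point of $\mathcal M$, choose $l+1$ linearly independent spanning functions $f_i(\theta)$. Choose $l+1$ coordinates of $\mathcal H$ on which they form an invertible matrix. This matrix remains invertible nearby.

Condition on all other coordinates of $h^\star$. The equations $\langle f_i(\theta),h(\theta)-h^\star\rangle=0$ express the chosen coordinates as a smooth function of $\theta$. The image of an $l$-dimensional manifold under a smooth map has Lebesgue measure zero in $\mathbb R^{l+1}$. By Assumption 1, it has probability zero. A countable cover of $\mathcal M$ completes the proof. $\blacksquare$

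### B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\mathcal X$ be the space of sequences $(v^{\mathsf T}A^jB)_j$ and $\mathcal O$ the space of sequences $(CA^jv)_j$. Identify sequences with generating functions, and for $f\in\mathcal O$ let $f_\beta(z)=\sum_j\beta_jf_jz^j$. Taking rank-one perturbations in (4) shows that $\mathcal R$ is spanned by

$$\alpha\,x(z),\qquad f_\beta(z)\,\omega^{\mathsf T},\qquad zf_\beta(z)x(z),$$

with $\alpha\in\mathbb R^p$, $\omega\in\mathbb R^d$, $x\in\mathcal X$, and $f\in\mathcal O$.

The spaces $\mathcal X$ and $\mathcal O$ are similarity invariant. They contain the row and column spaces of the Hankel matrix $[h_{i+j}]$, with equality for a minimal realization. This proves (a), also when $\beta_j\equiv1$.

For (b), we argue as in [10, Proposition 1]. Running $T\cdot\theta$ from $\xi_0$ gives the same outputs as running $\theta$ from $T^{-1}\xi_0$. Differentiating at $T=I$ in direction $K$ gives

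$$\langle g,(KA-AK,KB,-CK)\rangle=-\frac1k\sum_{t=1}^k\mathbb E[e_t^{\mathsf T}CA^tK\xi_0].$$

Since $K$ is arbitrary, (6) follows. $\blacksquare$

*Proof of Proposition 2.* Backpropagation treats the matrices $D_t$ as constants, so the preceding argument applies to (1) with $T$ a positive scalar. At position $t$, the part of the state propagated from $\xi_0$ consists of the lags $j\ge t$. Hence

$$\langle B,g_B\rangle-\langle C,g_C\rangle=-\frac1k\sum_{t=1}^k\sum_{j\ge t}r_j=-\frac1k\sum_jj_kr_j.$$

Scaling the copy of $A$ used $l$ steps earlier scales exactly the lags $j>l$. Therefore

$$\langle A,g_A\rangle=\sum_l\beta_l\sum_{j>l}r_j=\sum_j\Big(j_k-\frac{j_k(j_k-1)}{2k}\Big)r_j.$$

All series converge absolutely by stability. Add $1/k$ times the second identity to the first and multiply by $-2$ to obtain (7). In the diagonal case, the same calculation applies to one unit at a time. $\blacksquare$

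### C. Proof of Theorem 1

Fix $k\ge2$ and $1\le n<pk$. By Proposition 1(a), a minimal realization of a fixed point is again a fixed point. It suffices to consider the open set $\mathcal U$ of stable minimal $k$-observable networks of width $n$. Let

$$Z=\{\theta:\operatorname{rank}[\mathsf O\ \ S\mathsf O]\le n\}.$$

This set is algebraic and similarity invariant. By Lemma 2, $\dim\mathcal R\ge m$ on $\mathcal U$ and $\dim\mathcal R\ge m+1$ on $\mathcal U\setminus Z$.

To see that $Z$ is proper, put $n_1=\max\{1,n-(p-1)k\}$, so that $1\le n_1<k$. Choose $n_2,\dots,n_p\in\{0,\dots,k\}$ with $\sum_in_i=n$. Let output $i$ read a separate block of size $n_i$, where $A_i$ is diagonal with distinct entries in $(0,1)$ and $C_i=(1,\dots,1)$.

Each block $\mathsf O_i$ is a Vandermonde matrix with nonzero row weights, so $\mathsf O$ is injective. If its range were $S$-invariant, the range of $\mathsf O_1$ would be shift invariant too. The shift is nilpotent, so its $n_1$-th power would vanish on this $n_1$-dimensional space. This would give $\beta_{n_1}C_1A_1^{n_1}=0$, which is false.

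Lemma 3 now applies with $\mathcal E=\mathcal R$. Take a countable union over $n$ and $k$. Finally, if $k>q$, every nonzero $h(\theta)$ has order $n\le q<k\le pk$ and is $k$-observable. $\blacksquare$

### D. Proof of Corollary 1

We show that almost surely every stable limit is a fixed point. This principle is classical [15], and we give a direct proof for our setting.

Let $\hat g_s(\theta)$ be the update on window $s$ computed with constant weights $\theta$ and their stationary state. Let $t_s$ be the last time in that window, and put

$$U_s=\sum_{j\ge0}\rho^j(\|u_{t_s-j}\|+\|y_{t_s-j}\|).$$

By the ergodic theorem, almost surely the averages of $\hat g_s(\theta)$ converge to $g(\theta)$ for every rational stable $\theta$, and the averages of $U_s^2$ are bounded for every rational $\rho\in(0,1)$.

On this event, suppose $\theta_s\to\theta_\infty$ with $\theta_\infty$ stable. In a suitable norm, all matrices near $A_\infty$ contract by a common factor $\rho_0<1$. Fix a rational $\rho\in(\rho_0,1)$ and a rational $\theta$ within $\epsilon$ of $\theta_\infty$.

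Unrolling the difference of the two recursions shows that the carried state differs from the stationary state of $\theta$ by at most $c\epsilon U_s+o(1)$. The update is polynomial in the weights and quadratic in the initial state and data. Hence

$$\|\hat g_s-\hat g_s(\theta)\|\le(c\epsilon+o(1))(1+U_s^2).$$

Letting $\epsilon\to0$ and using the continuity of $g$, the averages of $\hat g_s$ converge to $g(\theta_\infty)$.

The steps are nonincreasing and not summable, so summation by parts gives

$$\frac{\sum_{s\le N}\gamma_s\hat g_s}{\sum_{s\le N}\gamma_s}\longrightarrow g(\theta_\infty).$$

The numerator is bounded by (3). Thus $g(\theta_\infty)=0$, and Theorem 1 gives $h(\theta_\infty)=0$. $\blacksquare$

### E. Proof of Theorem 2

By Proposition 1(a), it suffices to consider minimal stationary points of each width $n$. Set

$$\mathcal E(\theta)=\operatorname{range}Dh(\theta)+\operatorname{span}\{(j(j-1)h_j(\theta))_j\}.$$

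By (10) with $\beta_j\equiv1$ and $X=0$, and by observability, the range of $Dh$ has dimension at least $m$.

Let $Z$ be the set where $A$ has a zero or repeated eigenvalue. Outside $Z$, we have $h_j=\sum_\lambda R_\lambda\lambda^j$, where every $R_\lambda\ne0$ by minimality. Elements of the range of $Dh$ are combinations of $\lambda^j$ and $j\lambda^j$, whereas $j(j-1)h_j$ has a nonzero $j^2\lambda^j$ term. Thus $\dim\mathcal E\ge m+1$ outside $Z$.

A stationary point with $\chi^\circ=0$ would satisfy $h-h^\star\perp\mathcal E$. Lemma 3 excludes this.

Next, $\chi_k(h^\circ)\to\chi^\circ$ by dominated convergence. In the stated neighborhood, Cauchy–Schwarz gives $|\chi_k(h)-\chi_k(h^\circ)|\le c\epsilon$, uniformly in $k$, for $\epsilon\le1$. So $|\chi_k(h)-\chi^\circ|\le|\chi^\circ|/2$ for small $\epsilon$ and large $k$. Integrate (7), and note that the differentiated quantity has absolute value at most $\|\theta\|^2$. $\blacksquare$

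### F. Proof of Theorem 3

Constants are independent of $k$ until the last step. We have $w_i^\circ\ne0$, since otherwise $L$ would be constant along $a_i$. Fix a closed ball around $x^\circ$ on which $|w_i|$ is bounded below, the recursion is uniformly contractive, and $\nabla^2L\succeq\mu I$ with $\mu>0$. Derivatives of $L$ are taken in $x$.

*Step 1: Reduced equations.* The state of unit $i$ is proportional to $b_i$, and its backpropagated error is proportional to $c_i$. Therefore

$$g_{c_i}=b_i\,\partial_{w_i}L,\qquad g_{b_i}=c_i(\partial_{w_i}L+\Delta_i),\qquad g_{(\phi,a)}=\nabla_{(\phi,a)}L+\Delta_0,$$

where the truncation errors $\Delta_0,\dots,\Delta_q$ depend only on $x$.

Each error is a sum over lags $j$ with weights $\beta_j-1$. The lag-$j$ term contains a product of $j$ contracting factors. By smoothness and boundedness of the data, its $C^1$ norm is at most $c\rho_1^j$ for some $\rho_1<1$. The same bound holds for $r_{ij}$. Since $1-\beta_j\le j/k$, we get $\|\Delta\|_{C^1}\le c/k$.

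Define

$$z_i=b_i^2-c_i^2,\qquad \nu_i=b_i^2+c_i^2=\sqrt{z_i^2+4w_i^2},\qquad \pi_i=\frac{c_i^2}{\nu_i}=\frac12\Big(1-\frac{z_i}{\nu_i}\Big).$$

Let $\Lambda=\operatorname{diag}(I,\nu_1,\dots,\nu_q)$ and $\Psi=\nabla L+(\Delta_0,\pi_1\Delta_1,\dots,\pi_q\Delta_q)$. The flow gives

$$\dot x=-\Lambda\Psi,\qquad \dot z_i=-2w_i\Delta_i=O(1/k). \tag{13}$$

In particular, the weights cannot blow up in finite time while $x$ stays in the ball.

*Step 2: An estimate that is uniform in the weights.* Put $V=\Psi^{\mathsf T}\Lambda\Psi$. Since $\nu_i\ge2|w_i|$, the matrix $\Lambda$ is bounded below. Thus

$$\|\Psi\|^2\le cV,\qquad V\le c\|\dot x\|^2.$$

The derivatives $\partial_{z_i}\pi_i=-2w_i^2/\nu_i^3$ and $\partial_{w_i}\pi_i=2z_iw_i/\nu_i^3$ are bounded uniformly in $z_i$. With $f=k^{-2}\max_i\nu_i^{-3}$, this gives

$$\dot\Psi=(\nabla^2L+O(1/k))\,\dot x+O(f),\qquad |\dot\nu_i|\le c/k+2\|\dot x\|.$$

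Consequently,

$$\dot V=-2\dot x^{\mathsf T}\dot\Psi+\Psi^{\mathsf T}\dot\Lambda\Psi\le-(2\mu-c/k-c\|\Psi\|)\|\dot x\|^2+cf\|\dot x\|.$$

On a ball of radius $\epsilon$, we have $\|\Psi\|\le c(\epsilon+1/k)$. For small $\epsilon$ and large $k$, Young's inequality yields a constant $\kappa>0$ with

$$\dot V\le-\kappa V+cf^2. \tag{14}$$

Since $f\le ck^{-2}$, we obtain $V(\tau)\le e^{-\kappa\tau}V(0)+ck^{-4}$ as long as $x$ stays in this ball. Moreover,

$$\mu\|x-x^\circ\|\le\|\nabla L\|\le c\sqrt V+c/k.$$

The value $V(0)$ is as small as we wish when $\theta(0)$ is close to $\theta^\circ$ and $k$ is large. Then $x$ never reaches the boundary, and (a) follows.

*Step 3: Divergence.* Choose $\epsilon$ and $k_0$ above so that also

$$\Big|\sum_jj_k(j_k-1)r_{ij}(x)-\chi_i^\circ\Big|\le\tfrac12|\chi_i^\circ|$$

on the ball whenever $\chi_i^\circ\ne0$. Proposition 2 and the boundedness of $a_i$ give $\nu_i\ge|z_i|\ge|\chi_i^\circ|\tau/(2k^2)-c$.

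The two diagonal entries of $\nabla_\theta^2L$ belonging to $b_i$ and $c_i$ sum to $\nu_i\,\partial_{w_i}^2L\ge\mu\nu_i$. This proves (b).

*Step 4: Convergence of the predictor.* Fix $k$ and suppose every $\chi_i^\circ\ne0$. By (b) and (13), each $\nu_i$ is of order $\tau$. So $f=O(\tau^{-3})$, and (14) gives $V=O(\tau^{-6})$. It follows that $\|\dot x\|^2\le\|\Lambda\|V=O(\tau^{-5})$, and $x$ converges.

The limit is within $O(1/k)$ of $x^\circ$. Proposition 2 then shows that $z_i/\tau$ tends to $k^{-2}(\chi_i^\circ+O(1/k))$. Since $\nu_i-|z_i|$ is bounded, (c) follows. $\blacksquare$

### G. Proofs of Theorem 4 and Remark 2

Write (8) as $\dot\theta=-F(\theta)$. Call a direction *horizontal* if $\delta W\,W^{\mathsf T}=0$, which means $X=0$ in (10). This is the usual horizontal space for optimization over subspaces [16]. The field $F$ is the orthogonal projection of $g$ onto it.

The orbit direction generated by $K$ has $X=K-AKA^{\mathsf T}$. By stability, this map is a bijection on all square matrices and also on skew-symmetric ones. Hence the horizontal space complements the tangent space of the similarity orbit. Within the manifold $WW^{\mathsf T}=I$, whose tangent directions have skew-symmetric $X$, it complements the tangent space of the orthogonal orbit.

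We claim that there is $\mu>0$ such that, on a fixed neighborhood of $\theta^\circ$ and for all small $\epsilon$,

$$\langle\delta,DF(\theta)\delta\rangle\ge\mu\|\delta\|^2\qquad\text{for all horizontal }\delta. \tag{15}$$

In case (a), at $\theta=\theta^\circ$ and $\epsilon=0$, the left side equals (12), which is positive definite by $k$-observability. In case (b), the Hessian of $L$ is positive definite on the horizontal space, and $g-\nabla L$ is $O(1/k)$ in $C^1$ by (4). Continuity proves (15) in both cases. Also, $F(\theta^\circ)=O(\epsilon)$, and $F$ is uniformly bounded in $C^2$ near $\theta^\circ$.

Since $F$ is horizontal, (15) implies $\|F(\theta(\tau))\|\le e^{-\mu\tau}\|F(\theta(0))\|$. The trajectory has length at most $\|F(\theta(0))\|/\mu$. If it starts close enough to $\theta^\circ$, it stays in the neighborhood and converges exponentially to a zero $\theta_\infty$ of $F$.

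By the inverse function theorem, an orthogonal similarity moves $\theta_\infty$ to a point $\theta^\circ+\delta+O(\|\delta\|^2)$, where $\delta$ is small and horizontal at $\theta^\circ$. Orthogonal similarities preserve zeros of $F$. Taylor expansion and (15) give

$$0\ge-c\epsilon\|\delta\|+\mu\|\delta\|^2-c\|\delta\|^3.$$

Thus $\|\delta\|=O(\epsilon)$, which proves Theorem 4.

For Remark 2, suppose $k=1$ or $q=pk$. Then either $S=0$ or $\mathsf O$ is onto, so Lemma 2 gives $\dim\mathcal R=m$ near $\theta^\circ$. By (12), $J_\theta$ is injective on the $m$-dimensional horizontal space, and therefore maps it onto $\mathcal R$. Hence $F(\theta_\infty)=0$ implies (5). $\blacksquare$
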